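# Generic Efficiency of Multi-Quantile and Multi-Moment Estimators without Likelihood Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Kong and Azencott observed numerically that the variance of their Multi-Quantile estimators of the extreme value shape decreases to the Cramér–Rao bound when that bound exists, and still has a limit when it does not. We prove that such limits are information bounds in great generality. Take any identifiable parametric model for an independent sample, a mixing time series or a mixing random field, and assume that the expectations of a class of bounded test functions are continuously differentiable in the parameter. Nothing is assumed about likelihoods, which need not exist. We construct one estimator whose asymptotic covariance is the limit $V(\theta)$ of the optimally weighted covariances. It is locally asymptotically minimax at every continuity point of $V$, and these points always form a dense $G_\delta$ set. Under a Hellinger bound that survives hiding or aggregating data, the same holds almost everywhere. Without such a bound, the almost-everywhere statement is false. Applications include the Generalized Extreme Value family, block maxima of dependent series and Brown–Resnick fields.

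**Keywords:** Quantile-based estimation; Local asymptotic normality; Non-regular models; Block Maxima; Max-stable fields

## 1. Introduction

Maxima of long sequences of observations are usually modeled by the Generalized Extreme Value (GEV) distributions
$$G_\theta(y)=\exp\Big(-\big(1+\xi\tfrac{y-\mu}{\sigma}\big)_+^{-1/\xi}\Big),\qquad \theta=(\xi,\mu,\sigma).$$
Their Fisher information is finite only for $\xi>-1/2$, and the usual theory of maximum likelihood is confined to that range (Bücher and Segers, 2017).

Lin, Kong and Azencott (2024) avoided this restriction with their Multi-Quantile (MQ) estimators, which are asymptotically normal for every $\xi$. As quantiles are added, their computed optimal variance approaches the Cramér–Rao bound if $\xi>-1/2$. For $\xi<-1/2$ it approaches a limit that they denote $\tau^2_{opt}(\infty)$.

A limit of this kind can be defined in almost any model, because it involves only quantiles or moments and their derivatives. It is natural to ask whether it is the best possible variance even when the likelihood is irregular, intractable or absent. The main earlier results are the following.

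1. **Regular models.** Optimal combinations of many quantiles or moments approach the Cramér–Rao bound (Chernoff, Gastwirth and Johns, 1967; Gallant and Long, 1997; Carrasco and Florens, 2014). These results *presuppose a regular likelihood*, whose score they approximate.

2. **Non-regular independent samples.** Sharp results exist for *specified types of singularities* (Ibragimov and Has'minskii, 1981; Smith, 1985). Huber (1964) defined the Fisher information of a location family through test functions and showed that its finiteness implies regularity. Ruckdeschel (2010) extended this to group-type models. Takatsu and Kuchibhotla (2024) gave lower bounds for irregular models, without a general matching estimator.

3. **Dependent observations.** Local asymptotic normality (LAN) is proved by *analyzing the likelihood of a given class of models*, as Bickel and Ritov (1996) did for hidden Markov chains. Le Cam and Yang (1988) gave conditions under which it survives a loss of information. For max-stable laws, efficiency is known for independent vectors of fixed dimension (Dombry, Engelke and Oesting, 2017), while fields on growing grids are fitted by pairwise likelihood (Davis, Klüppelberg and Steinkohl, 2013). Bounds for time series also exist in semiparametric moment models (arXiv:2612.30007), where the alternatives need not stay in a prescribed parametric family.

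In this paper we answer the question for all identifiable mixing models with continuously differentiable moments. The limiting covariance $V(\theta)$ is attained by a single estimator (Theorem 4.3). Our main result, Theorem 5.1, states that **this estimator is asymptotically efficient on a dense $G_\delta$ set of parameters, with no assumption on the likelihood**. It also gives criteria for efficiency at a given point and almost everywhere. We know of no earlier result of this generality, even for independent observations.

The proof starts from the remark that a statistic of the whole sample is itself a moment function for a longer sample. Hence $V$ limits the speed at which the expectation of any statistic can change along suitable curves of parameters. Our estimator reaches this speed limit, and that forces the likelihood ratios to have the Gaussian form.

Efficiency refers throughout to the scale $N^{-1/2}$, where $N$ is the number of observations. If $V(\theta)a=0$, then $a^\top\theta$ is estimated with error $o_P(N^{-1/2})$, and we do not study its exact rate.

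Sections 2 to 4 define $V$ and the estimator. Section 5 proves efficiency. Section 6 treats MQ estimators and the GEV family, and Section 7 treats block maxima and max-stable fields. Appendix B shows that an exceptional set cannot be avoided.

## 2. Asymptotic normality of empirical moments

Let $(Y_t)_{t\in\mathbb Z^r}$ be stationary, with values in a measurable space $(\mathcal Y,\mathcal A)$ and law $P_\theta$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. We observe it on $\Lambda_n=\{1,\dots,n\}^r$. Put $N=n^r$ and let $P^n_\theta$ be the law of the observations.

Fix a countable class $\mathcal U$ of measurable functions $\mathcal Y\to[0,1]$ that is closed under products and generates $\mathcal A$. On the real line, one choice is the indicators of rational half-lines. Another is the class $\mathcal U_0$ of finite products of functions $u_0((y-x)/\delta)$, with $x$ and $\delta>0$ rational. Here $u_0$ is smooth, nondecreasing from $0$ to $1$, and $u_0'$ has compact support.

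The *basic functions* $\varphi_1,\varphi_2,\dots$ are the finite products $\prod_{t\in A}u_t(Y_t)$ with $u_t\in\mathcal U$. Together with the constants they span a shift-invariant algebra $\mathcal H$. Write $m_\theta(f)=E_\theta f$. Our standing assumptions are:

* **(A1)** The map $\theta\mapsto P_\theta$ is injective.
* **(A2)** For each $f\in\mathcal H$, the function $\theta\mapsto m_\theta(f)$ is $C^1$. Its gradient is denoted $\dot m_\theta(f)$.
* **(A3)** For each compact $K\subset\Theta$ there are $C$ and $s>2r$ such that
$$\alpha_\theta(A,B)\le C\,|A|\,|B|\,l^{-s}$$
for all $\theta\in K$, all $l\ge1$ and all finite $l$-separated sets $A,B\subset\mathbb Z^r$.

Here $\alpha_\theta(A,B)$ is the strong mixing coefficient between $(Y_t)_{t\in A}$ and $(Y_t)_{t\in B}$. The sets are $l$-*separated* if, in some coordinate, every point of $B$ exceeds every point of $A$ by at least $l$. Condition (A3) holds for independent samples, and for time series whose mixing coefficients are $O(l^{-2-\epsilon})$ locally uniformly in $\theta$.

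Let $T^t$ denote the shift. For $f,g\in\mathcal H$ define the long-run covariance
$$\langle f,g\rangle_\theta=\sum_{t\in\mathbb Z^r}\operatorname{Cov}_\theta(f,g\circ T^t),\qquad \|f\|_\theta^2=\langle f,f\rangle_\theta .$$
For $f\in\mathcal H^d$, let $\Gamma_\theta(f)$ be the Gram matrix of its coordinates and put $\|f\|^2_\theta=\operatorname{tr}\Gamma_\theta(f)$. Let $D_\theta(f)$ be the Jacobian matrix of $m_\theta(f)$.

Put $L=\lfloor\log n\rfloor$. If $f$ depends only on sites in $[-L,L]^r$, let $\bar f$ be the average of $f\circ T^t$ over $t\in\{L+1,\dots,n-L\}^r$. The following standard facts are proved in Appendix A.

**Lemma 2.1.**

(a) The series $\langle f,g\rangle_\theta$ converges and is continuous in $\theta$.

(b) Let $\theta$ range over a compact set, and let $f\in\mathcal H$ depend on sites in $[-L,L]^r$ with $|f|\le 2L$. Then, uniformly, $\|f\|_\theta^2=O(L^c)$ for some $c$, and $N\operatorname{Var}_\theta\bar f=\|f\|_\theta^2+o(1)$.

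(c) If $f\in\mathcal H^d$ is fixed and $\theta_n\to\theta_0$, then $\sqrt N(\bar f-m_{\theta_n}(f))\Rightarrow\mathcal N(0,\Gamma_{\theta_0}(f))$ under $P_{\theta_n}$.

## 3. The limiting covariance of optimally weighted estimators

Let $\Theta^\circ$ be the set of $\theta$ at which the gradients $\dot m_\theta(f)$, $f\in\mathcal H$, span $\mathbb R^d$.

**Definition 3.1.** For $\theta\in\Theta^\circ$, the symmetric matrix $V(\theta)\succeq0$ is defined by
$$a^\top V(\theta)a=\inf\{\|f\|_\theta^2:\ f\in\mathcal H,\ \dot m_\theta(f)=a\}.\tag{1}$$

The right side is a quadratic form, since it is the square of a quotient of a Hilbert seminorm. Restricting $f$ to the span of $\varphi_1,\dots,\varphi_k$ gives the covariance of the optimally weighted moment estimator of Hansen (1982). Thus $V$ is the decreasing limit of these covariances. It may be singular.

Three consequences of (1) will be used.

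* For $f\in\mathcal H^d$,
$$\Gamma_\theta(f)\succeq D_\theta(f)V(\theta)D_\theta(f)^\top.\tag{2}$$
* Choosing each coordinate nearly optimally gives, for every $\epsilon>0$, some $g\in\mathcal H^d$ with
$$D_\theta(g)=I,\qquad \Gamma_\theta(g)\succeq V(\theta),\qquad \operatorname{tr}\big(\Gamma_\theta(g)-V(\theta)\big)\le\epsilon.\tag{3}$$
* By the Cauchy–Schwarz inequality for $V(\theta)$, every $f\in\mathcal H$ satisfies
$$|\dot m_\theta(f)^\top V(\theta)a|\le (a^\top V(\theta)a)^{1/2}\,\|f\|_\theta.\tag{4}$$

**Theorem 3.2.** The set $\Theta^\circ$ is open and dense in $\Theta$. Each function $a^\top V(\cdot)a$ is upper semicontinuous on $\Theta^\circ$. The continuity points of $V$ form a dense $G_\delta$ subset of $\Theta$.

*Proof.* Openness is clear. Suppose the maximal rank of the gradients on some open set is $k<d$. On a smaller open set, $k$ fixed moments have independent gradients that span all the others. All moments are then constant along a nonconstant curve in a common level set of these $k$ moments. Since the moments determine $P_\theta$, this contradicts (A1).

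Take $g$ as in (3) at $\theta_0$. For $\theta$ near $\theta_0$, (2) gives
$$V(\theta)\preceq D_\theta(g)^{-1}\Gamma_\theta(g)D_\theta(g)^{-\top},$$
and the right side tends to $\Gamma_{\theta_0}(g)$. This proves upper semicontinuity. By Baire's theorem, a finite semicontinuous function is continuous on a dense $G_\delta$ set. Apply this to the finitely many vectors $a=e_i+e_j$. ∎

## 4. Estimators with a high number of moments

### 4.1. A preliminary estimator

Let $J_n$ be the set of $j\le L$ such that $\varphi_j$ depends only on sites in $[-L,L]^r$.

**Lemma 4.1.** There is an estimator $\tilde\theta_n$ with values in the grid $N^{-1/2}\mathbb Z^d$ such that $\sqrt N(\tilde\theta_n-\theta_n)$ is tight under $P_{\theta_n}$ whenever $\theta_n\to\theta_0\in\Theta^\circ$.

*Proof.* Exhaust $\Theta^\circ$ by compact sets $K_i\subset\operatorname{int}K_{i+1}$. There are increasing integers $k_i$ and constants $c_i>0$ with
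$$\max_{j\le k_i}|m_\theta(\varphi_j)-m_{\theta'}(\varphi_j)|\ge c_i|\theta-\theta'|\qquad(\theta,\theta'\in K_i).\tag{5}$$
Otherwise, take pairs violating (5) with $k$ moments and constant $1/k$, and pass to a convergent subsequence. The two limits coincide by (A1). A limiting direction of $\theta-\theta'$ is then orthogonal to all gradients, which is impossible in $\Theta^\circ$.

Call $\theta$ *compatible* if $|\bar\varphi_j-m_\theta(\varphi_j)|\le N^{-1/4}$ for all $j\in J_n$. Let $\hat\imath$ be the least $i$ for which $K_i$ contains a compatible point. Let $\tilde\theta_n$ minimize $\max_{j\le k_{\hat\imath+1}}|\bar\varphi_j-m_\theta(\varphi_j)|$ over the grid points of $K_{\hat\imath+1}$. If a step is undefined, put $\tilde\theta_n=0$.

Suppose $\theta_n\in K_{i_0}$ for all large $n$. By Lemma 2.1(b) and Chebyshev's inequality, $\theta_n$ is compatible with probability tending to one. In that case $\hat\imath\le i_0$, and by (5) the point $\theta_n$ is within $O(N^{-1/4})$ of $K_{\hat\imath}$. So $\theta_n$ and its nearest grid point lie in $K_{\hat\imath+1}$ for large $n$. A second use of (5) gives
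$$|\tilde\theta_n-\theta_n|\le C\Big(N^{-1/2}+\max_{j\le k_{i_0+1}}|\bar\varphi_j-m_{\theta_n}(\varphi_j)|\Big)=O_P(N^{-1/2}).\qquad∎$$

### 4.2. The optimized Multi-Moment estimator

**Definition 4.2.** Let $\mathcal F_n$ consist of the functions $f=\sum_{j\in J_n}A_j\varphi_j$ with $A_j\in\mathbb R^d$ and $\sum_j|A_j|\le L$. Let $B$ be the closed ball with center $\tilde\theta_n$ and radius $N^{-1/4}$. Put
$$S(f)=\sup_{\theta\in B}\|f\|_\theta,\qquad b(f)=\sup_{\theta\in B}\|D_\theta(f)-I\|_{op},\qquad \mathcal C(f)=\frac{1+S(f)}{1-b(f)}.$$
Among the $f\in\mathcal F_n$ with $b(f)<1$, choose $f_n$ minimizing $\mathcal C$ to within $1/n$. The *optimized Multi-Moment estimator* is
$$\hat\theta_n=\tilde\theta_n+\bar f_n-m_{\tilde\theta_n}(f_n).$$
If $B\not\subset\Theta$ or no such $f$ exists, put $\hat\theta_n=\tilde\theta_n$.

The criterion balances variance against linearization error, so the number of moments does not have to be tuned to the model. The use of a discretized starting point is due to Le Cam.

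**Theorem 4.3.** Let $\theta_n\to\theta_0\in\Theta^\circ$ and $V(\theta_n)\to V(\theta_0)$. Then, under $P_{\theta_n}$,
$$\sqrt N(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,V(\theta_0)).$$
In particular, this holds at every fixed parameter in $\Theta^\circ$.

*Proof.* Put $\tau^2=\operatorname{tr}V(\theta_0)$. First replace $\tilde\theta_n$ by deterministic grid points $t_n$ with $\sqrt N(t_n-\theta_n)$ bounded. Then $\theta_n\in B$ eventually. By (2), whenever $b(f)<1$,
$$\|f\|_{\theta_n}\ge(1-b(f))(\tau-o(1)),\qquad\text{and so}\qquad \mathcal C(f)\ge\frac1{1-b(f)}+\tau-o(1).\tag{6}$$

Take $g$ as in (3) at $\theta_0$, without constant term. Eventually $g\in\mathcal F_n$. Moreover $b(g)\to0$ and $\mathcal C(g)\to1+\|g\|_{\theta_0}$. Since $\epsilon$ is arbitrary, $\limsup\mathcal C(f_n)\le1+\tau$. With (6) this gives $b(f_n)\to0$ and $S(f_n)\to\tau$.

Apply (6) to $(f_n+g)/2$. The parallelogram identity yields
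$$\limsup_n\|f_n-g\|_{\theta_n}^2\le2\tau^2+2(\tau^2+\epsilon)-4\tau^2=2\epsilon.$$
Next,
$$\hat\theta_n-\theta_n=\big[\bar f_n-m_{\theta_n}(f_n)\big]+\big[t_n-\theta_n+m_{\theta_n}(f_n)-m_{t_n}(f_n)\big].$$
The second bracket has norm at most $b(f_n)|t_n-\theta_n|=o(N^{-1/2})$. Put
$$R_n=\sqrt N(\hat\theta_n-\theta_n)-\sqrt N(\bar g-m_{\theta_n}(g)).$$
Lemma 2.1(b), applied to $f_n-g$, gives $\limsup E|R_n|^2\le2\epsilon$.

Now return to the random $\tilde\theta_n$. At most $C_M$ grid points lie within $M/\sqrt N$ of $\theta_n$. Therefore
$$\limsup_nP(|R_n|>\eta)\le\limsup_nP\big(\sqrt N|\tilde\theta_n-\theta_n|>M\big)+2C_M\epsilon/\eta^2.$$
Let $\epsilon\to0$ and then $M\to\infty$. Lemma 2.1(c) and (3) complete the proof. ∎

## 5. Efficiency without likelihood regularity

### 5.1. The main theorem

A loss $\ell:\mathbb R^d\to[0,\infty)$ is *bowl-shaped* if its sublevel sets are closed, convex and symmetric. An estimator $T_n$ is *regular* at $\theta_0$ if $\sqrt N(T_n-\theta_n)$ has the same limit law under $P_{\theta_n}$ for all sequences with $\sqrt N(\theta_n-\theta_0)$ bounded.

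**Theorem 5.1.** Assume (A1)–(A3). Conclusions (i)–(iii) below hold

* **(a)** at every continuity point $\theta_0$ of $V$, hence on a dense $G_\delta$ subset of $\Theta$;
* **(b)** at Lebesgue-almost every point $\theta_0$ of any open subset of $\Theta^\circ$ on which $V\succeq cI$ for some $c>0$.

Write $V_0=V(\theta_0)$ and $\Delta_n=\sqrt N(\hat\theta_n-\theta_0)$.

(i) The estimator $\hat\theta_n$ is regular at $\theta_0$, with limit law $\mathcal N(0,V_0)$.

(ii) For each $a\in\mathbb R^d$ there are parameters $\theta_n(a)=\theta_0+N^{-1/2}(V_0a+o(1))$ such that, under $P_{\theta_0}$,
$$\log\frac{dP^n_{\theta_n(a)}}{dP^n_{\theta_0}}=a^\top\Delta_n-\tfrac12a^\top V_0a+o_P(1).\tag{7}$$
The likelihood ratio is that of the absolutely continuous part.

(iii) For all estimators $T_n$ and all bowl-shaped $\ell$,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le M/\sqrt N}E_\theta\,\ell\big(\sqrt N(T_n-\theta)\big)\ \ge\ \int\ell\,d\mathcal N(0,V_0).\tag{8}$$
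Equality holds for $\hat\theta_n$ when $\ell$ is bounded and continuous. The limit law of any regular estimator is the convolution of $\mathcal N(0,V_0)$ with a probability law.

The proof uses three lemmas.

### 5.2. Every statistic is a moment function

Let $\mathcal H_n$ be the span of the constants and the basic functions with sites in $\Lambda_n$. The next proof uses the familiar fact that sliding blocks have no larger asymptotic variance than disjoint blocks (compare Drees and Neblung, 2021). What matters here is that the bound is uniform in $f$.

**Lemma 5.2.** For each compact $K\subset\Theta$ there are $\epsilon_n\to0$ such that
$$\|f\|_\theta^2\le N\big(\operatorname{Var}_\theta f+\epsilon_n\|f\|_\infty^2\big)\qquad(f\in\mathcal H_n,\ \theta\in K).$$

*Proof.* Choose $2r/s<\beta<1$, and put $l=\lceil n^\beta\rceil$ and $p=n+l$. Split $\sum_{t\in\Lambda_{kp}}f\circ T^t$ into $p^r$ sums according to the residue of $t$ modulo $p$. These sums have the same variance, so the variance of the total is at most $p^{2r}$ times that of one of them. Divide by $(kp)^r$ and let $k\to\infty$ to get
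$$\|f\|_\theta^2\le p^r\Big(\operatorname{Var}_\theta f+\sum_{j\ne0}|\operatorname{Cov}_\theta(f,f\circ T^{pj})|\Big).$$
The cubes $\Lambda_n$ and $\Lambda_n+pj$ are $l|j|_\infty$-separated. By (A3) and the inequality $|\operatorname{Cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$, the last sum is at most $C'n^{2r}l^{-s}\|f\|_\infty^2$. Finally $n^{2r}l^{-s}\to0$ and $p^r/N\to1$. ∎

### 5.3. Curves of minimal speed

When $V$ is singular, straight lines may carry infinite information, so we follow the vector field $V(\theta)a$. This field may be discontinuous at points arbitrarily close to $\theta_0$. Peano's construction nevertheless gives the inequality we need.

**Lemma 5.3.** Let $V$ be continuous at $\theta_0$, let $a\in\mathbb R^d$, and put $\kappa=(a^\top V_0a)^{1/2}$. There are a Lipschitz curve $\gamma:[0,\delta]\to\Theta^\circ$ and a bounded measurable function $\kappa(t)$ such that $\gamma(t)=\theta_0+tV_0a+o(t)$ and $\kappa(t)\to\kappa$ as $t\downarrow0$, and
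$$|m_{\gamma(t_2)}(f)-m_{\gamma(t_1)}(f)|\le\int_{t_1}^{t_2}\kappa(t)\|f\|_{\gamma(t)}\,dt\qquad(f\in\mathcal H,\ t_1<t_2).\tag{9}$$

*Proof.* Choose $R,\delta>0$ so that the closed ball of radius $R\delta$ about $\theta_0$ lies in $\Theta^\circ$ and $|V(\theta)a|\le R$ on it. Put
$$\kappa(t)=\sup_{|\theta-\theta_0|\le Rt}(a^\top V(\theta)a)^{1/2}.$$

Let $\gamma_k$ be the Euler polygon from $\theta_0$ with step $\delta/k$, whose velocity after a node $x$ is $V(x)a$. Fix $f$. Apply (4) at the nodes, and use the uniform continuity of $\dot m_\theta(f)$ and $\|f\|_\theta$ on the ball. This gives
$$\Big|\frac d{dt}m_{\gamma_k(t)}(f)\Big|\le\kappa(t)\|f\|_{\gamma_k(t)}+o(1)$$
as $k\to\infty$, uniformly in $t$ between nodes.

By the Arzelà–Ascoli theorem, a subsequence of $\gamma_k$ converges uniformly to a curve $\gamma$. Integrating and passing to the limit gives (9). Also
$$|\gamma(t)-\theta_0-tV_0a|\le t\sup_{|\theta-\theta_0|\le Rt}|V(\theta)a-V_0a|=o(t).\qquad∎$$

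### 5.4. Reaching the speed limit implies LAN

Equality in the Cramér–Rao inequality characterizes exponential families (Wijsman, 1973). The next lemma is an asymptotic version of this fact that needs no densities.

**Lemma 5.4.** Let $P_{n,h}$, $h\in[0,1]$, be probability measures depending measurably on $h$, with expectations $E_h$. Suppose that $\kappa\ge0$, that $\eta_n\to0$, and that for all bounded measurable $f$ and all $h_1<h_2$,
$$|E_{h_2}f-E_{h_1}f|\le\kappa\int_{h_1}^{h_2}(\operatorname{Var}_hf)^{1/2}dh+\eta_n\|f\|_\infty.\tag{10}$$
Suppose also that statistics $Z_n$ satisfy $Z_n\Rightarrow\mathcal N(h\kappa^2,\kappa^2)$ under $P_{n,h}$ for every $h$. Then, under $P_{n,0}$,
$$\log(dP_{n,1}/dP_{n,0})=Z_n-\kappa^2/2+o_P(1).$$

*Proof.* Fix $M_0$. Let $\mathcal G_n$ be the set of measurable $f$ with $|f|\le1$ that vanish outside $\{|Z_n|\le M_0\}$.

*Step 1.* We show that, for fixed $h_1<h_2$,
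$$\sup_{f\in\mathcal G_n}\Big|E_{h_2}f-E_{h_1}f-\int_{h_1}^{h_2}E_h[(Z_n-h\kappa^2)f]\,dh\Big|\to0.\tag{11}$$
Let $W$ be $Z_n$ clipped to $[-M,M]$, where $M\ge M_0$. Apply (10) to $W+\lambda f$, and use $\kappa x\le(\kappa^2+x^2)/2$. This gives
$$\lambda\Big(E_{h_2}f-E_{h_1}f-\int_{h_1}^{h_2}\operatorname{Cov}_h(W,f)\,dh\Big)\le\frac{\lambda^2}2+d_{n,M}+\eta_n(M+|\lambda|),$$
where
$$d_{n,M}=\tfrac12\int_{h_1}^{h_2}(\kappa^2+\operatorname{Var}_hW)\,dh-(E_{h_2}W-E_{h_1}W).$$

Let $n\to\infty$ and then $M\to\infty$. By dominated convergence, both terms of $d_{n,M}$ tend to $(h_2-h_1)\kappa^2$, so $d_{n,M}\to0$. In the same iterated limit $\int_0^1|E_hW-h\kappa^2|\,dh\to0$. Moreover, $\operatorname{Cov}_h(W,f)=E_h[(Z_n-E_hW)f]$ for $f\in\mathcal G_n$.

Using both signs of $\lambda$, we find that the upper limit of the supremum in (11) is at most $|\lambda|/2$. Let $\lambda\to0$.

*Step 2.* Put $e_h=\exp(-hZ_n+h^2\kappa^2/2)$, so that $\partial_he_h=-(Z_n-h\kappa^2)e_h$. On $\{|Z_n|\le M_0\}$, both $e_h$ and $\partial_he_h$ are bounded by constants depending only on $M_0$ and $\kappa$. Apply (11) to a constant multiple of $fe_{h_1}$. Uniformly in $f\in\mathcal G_n$,
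$$E_{h_2}[fe_{h_2}]-E_{h_1}[fe_{h_1}]=\int_{h_1}^{h_2}\Big(E_h[(Z_n-h\kappa^2)fe_{h_1}]-E_{h_2}[(Z_n-h\kappa^2)fe_h]\Big)dh+o(1).$$
By (10) and the bound on $\partial_he_h$, the integrand is $O(h_2-h_1)+o(1)$.

Sum over a partition of $[0,1]$ into $k$ equal intervals. Let $n\to\infty$ and then $k\to\infty$. We obtain
$$\sup_{f\in\mathcal G_n}|E_1[fe_1]-E_0f|\to0.$$
Hence
$$E_0\Big[1_{\{|Z_n|\le M_0\}}\,\Big|e_1\frac{dP_{n,1}}{dP_{n,0}}-1\Big|\Big]\to0.$$
Since $Z_n$ is tight under $P_{n,0}$ and $M_0$ is arbitrary, the lemma follows. ∎

### 5.5. Proof of Theorem 5.1

*From (9) to (10).* Suppose a Lipschitz curve from $\theta_0$ satisfies (9) with a bounded function $\kappa(t)$ such that
$$t^{-1}\int_0^t|\kappa(u)-\kappa|\,du\to0\qquad(t\downarrow0).$$
Put $P_{n,h}=P^n_{\gamma(h/\sqrt N)}$. Lemma 5.2 gives (10) for $f\in\mathcal H_n$, with
$$\eta_n=\int_0^1|\kappa(h/\sqrt N)-\kappa|\,dh+\sqrt{\epsilon_n}\,\sup_t\kappa(t)\to0.$$

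By the monotone class theorem, $h\mapsto P_{n,h}$ is measurable and the algebra $\mathcal H_n$ is dense in $L^2(P_{n,h_1}+P_{n,h_2}+\int_0^1P_{n,h}\,dh)$. Given a bounded measurable $f$, take approximants in $\mathcal H_n$. Compose each with a polynomial that approximates, uniformly on its range, clipping to $[-\|f\|_\infty,\|f\|_\infty]$. The resulting elements of $\mathcal H_n$ still converge to $f$, and their sup norms are at most $\|f\|_\infty+o(1)$. So (10) holds for $f$.

*Case (a).* Conclusion (i) follows from Theorem 4.3. Take the curve of Lemma 5.3 and put $Z_n=a^\top\Delta_n$. By (i), $Z_n\Rightarrow\mathcal N(h\kappa^2,\kappa^2)$ under $P_{n,h}$. Lemma 5.4 gives (ii) with $\theta_n(a)=\gamma(N^{-1/2})$.

*Case (b).* Here (4) reads $|\dot m_\theta(f)^\top v|\le(v^\top V(\theta)^{-1}v)^{1/2}\|f\|_\theta$ for all $v$. Integrate along segments and use Lemma 5.2 and the same density argument. Locally, this gives
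$$\|P^n_\theta-P^n_{\theta'}\|_{TV}\le C\sqrt N\,|\theta-\theta'|.\tag{12}$$

The matrix $V$ is Borel and locally bounded. By Lebesgue's differentiation theorem on lines and Fubini's theorem, almost every $\theta_0$ satisfies
$$t^{-1}\int_0^t\|V(\theta_0+uv)-V_0\|_{op}\,du\to0\qquad(t\downarrow0)\quad\text{for all }v\in\mathbb Q^d.\tag{13}$$
Fix such a point. Every subsequence has a further subsequence along which $V(\theta_0+hv/\sqrt N)\to V_0$ for all rational $v$ and almost all $h\in[0,1]$. Along it, Theorem 4.3 gives $\Delta_n\Rightarrow\mathcal N(w,V_0)$ under $\theta_0+w/\sqrt N$ for a dense set of vectors $w$. By (12), this extends to all convergent sequences $w_n\to w$. This proves (i).

For rational $v$, the line $\gamma(t)=\theta_0+tv$ satisfies (9) with $\kappa(t)^2=v^\top V(\gamma(t))^{-1}v$. By (13), Lemma 5.4 applies and gives (7) with $a=V_0^{-1}v$ and $\theta_n(a)=\theta_0+v/\sqrt N$. By (12), these likelihood ratios are Lipschitz in $v$ as elements of $L^1(P^n_{\theta_0})$, uniformly in $n$. So (7) extends to all $a$.

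*Conclusion (iii).* We use the Hájek–Le Cam theorems in the form of van der Vaart and Wellner (1996, Theorems 3.11.2 and 3.11.5). They apply to LAN experiments indexed by a Euclidean space $H$, when the rescaled parameter converges to a linear map $A:H\to\mathbb R^d$. They state that every regular limit law has $\mathcal N(0,AA^*)$ as a convolution factor. They also state that $\int\ell\,d\mathcal N(0,AA^*)$ bounds from below the supremum, over finite subsets of $H$, of the lower limit of the maximal risk.

By (i) and (ii), we may take $H=\operatorname{range}V_0$ with inner product $a^\top V_0a'$, and $Aa=V_0a$. Then $AA^*=V_0$. Equality in (8) for $\hat\theta_n$ follows from (i). ∎

### 5.6. A criterion for efficiency almost everywhere

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For independent observations and a real parameter, Le Cam (1970) showed that a Hellinger-Lipschitz condition gives differentiability in quadratic mean almost everywhere. The next result is a counterpart for dependent data.

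**Corollary 5.5.** Assume (A1)–(A3). Suppose that, locally in $\Theta$ and for all $n$,
$$H^2(P^n_\theta,P^n_{\theta'})\le CN|\theta-\theta'|^2.\tag{14}$$
Then at almost every $\theta_0\in\Theta^\circ$ the model is LAN with information matrix $V(\theta_0)^{-1}$, and (i)–(iii) hold.

*Proof.* Let $\dot m_\theta(f)=a\ne0$. Under $\theta+v/\sqrt N$, the statistic $\sqrt N(\bar f-m_\theta(f))$ tends in law to $\mathcal N(a^\top v,\|f\|^2_\theta)$. The Hellinger distance decreases under measurable maps and is weakly lower semicontinuous. Hence $\|f\|_\theta>0$ and
$$2-2\exp\Big(-\frac{(a^\top v)^2}{8\|f\|_\theta^2}\Big)\le C|v|^2.$$
Take $v=ta$ and let $t\to0$. This gives $\|f\|_\theta^2\ge|a|^2/(4C)$, so case (b) of Theorem 5.1 applies locally. ∎

Condition (14) passes from complete data to any function of them that does not depend on $\theta$. For a hidden Markov model, it is enough that the initial laws and, on average, the transition and emission laws have Kullback–Leibler divergences $O(|\theta-\theta'|^2)$. No stability of the filter is needed.

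## 6. Multi-Quantile estimators and comparison with classical estimators

### 6.1. The limiting Multi-Quantile variance

Let the $Y_t$ be independent. Then functions of a single site suffice in (1). Indeed, for $f\in\mathcal H$ and fixed $\theta$, put
$$f^{(1)}(y)=\sum_t\big(E_\theta[f\mid Y_t=y]-E_\theta f\big).$$
This function lies in the span of $\mathcal U$ and the constants. By the product rule, $\dot m_\theta(f^{(1)}(Y_0))=\dot m_\theta(f)$. Also $\langle f,f^{(1)}(Y_0)\rangle_\theta=\operatorname{Var}_\theta f^{(1)}$, so $\operatorname{Var}_\theta f^{(1)}\le\|f\|^2_\theta$.

Now let $Y_t$ be real, with distribution function $F_\theta$ and quantile function $Q(\theta,q)$. Assume:

* **(Q)** The function $Q$ is $C^1$ on $\Theta\times(0,1)$ and $\partial_qQ>0$. For each compact $K$ and each $M$, the function $\sup_{\theta\in K}|\nabla_\theta Q|\,1_{\{|Q|\le M\}}$ is integrable in $q$.

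Put $\beta_q=q-1_{(0,q]}\in L^2(0,1)$. A combination $\sum c_i\hat T(q_i)$ of empirical quantiles has asymptotic variance $\|\sum c_i\,\partial_qQ(\theta,q_i)\beta_{q_i}\|_2^2$ (van der Vaart, 1998, Corollary 21.5). The *limiting MQ variance* for $a^\top\theta$ is the infimum of this quantity over all finite sets of percentiles and all weights with $\sum c_i\nabla_\theta Q(\theta,q_i)=a$.

**Theorem 6.1.** Under (A1) and (Q), condition (A2) holds with $\mathcal U=\mathcal U_0$. On $\Theta^\circ$, the limiting MQ variance equals $a^\top V(\theta)a$. It is therefore the local asymptotic minimax variance at every continuity point of $V$.

*Proof.* Condition (A2) follows by dominated convergence. It remains to show that the two variances have the same conjugate
$$I_\theta(v)=\sup_a\big(2a^\top v-\text{variance for }a\big).$$
Put $B_v(q)=\partial_vQ/\partial_qQ$.

For quantiles, Riesz's theorem shows that the conjugate is finite exactly when some centered $h\in L^2(0,1)$ satisfies
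$$B_v(q)=\langle\beta_q,h\rangle=-\int_0^qh\qquad\text{for all }q.$$
It then equals $\|h\|_2^2$.

For moments, the conjugate is finite exactly when some centered $g\in L^2(F_\theta)$ satisfies $\partial_vE_\theta u=E_\theta[ug]$ for all $u\in\mathcal U_0$. It then equals $E_\theta g^2$. Now
$$\partial_vE_\theta u=\int u'(y)B_v(F_\theta(y))1_{\{0<F_\theta(y)<1\}}\,dy,\qquad E_\theta[ug]=-\int u'(y)\int_{-\infty}^yg\,dF_\theta\,dy.$$
The functions $u'$ include approximate identities at all rational points. So the two conditions coincide, with $h=g\circ Q$. ∎

The proof gives a formula familiar from the quantile approach of Parzen (1979):
$$I_\theta(v)=\int_0^1B_v'(q)^2\,dq\tag{15}$$
if $B_v$ is absolutely continuous with limits zero at $0$ and $1$. Otherwise $I_\theta(v)=\infty$.

### 6.2. The GEV family

**Corollary 6.2.** For the GEV family, $\Theta^\circ=\Theta$ and $V$ is continuous everywhere. Thus (i)–(iii) hold at every parameter. For $\xi>-1/2$, $V$ is the inverse Fisher information. For $\xi\le-1/2$, its shape entry is $6\xi^2/\pi^2$.

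*Proof.* Put $E=-\log q$, so that $Q=\mu+\sigma\int_0^{-\log E}e^{\xi w}dw$. Where $|Q|\le M$, the quantity $E^{-\xi}$ is bounded. Hence, locally uniformly in $\theta$,
$$|\nabla_\theta Q|\,1_{\{|Q|\le M\}}\le C(1+\log^2E).\tag{16}$$
So (Q) holds. The three partial derivatives of $Q$ are linearly independent functions of $q$. Thus $I_\theta(v)>0$ for $v\neq0$, and $\Theta^\circ=\Theta$.

For $\xi>-1/2$, the function $B_v$ vanishes at both ends and $-B_v'$ is the score evaluated at $Q$. So (15) is the Fisher information, which is finite and continuous there.

For $\xi<0$, use the coordinates $e=\mu-\sigma/\xi$, $\lambda=-\sigma/\xi$ and $\xi$. Then $B_v=qR(E)/\sigma$ and $B_v'=(R-R')/\sigma$, where
$$R(E)=v_eE^{1+\xi}-v_\lambda E+\lambda v_\xi E\log E.$$
If $v_e\ne0$, square integrability fails for $-1<\xi\le-1/2$, and the boundary condition fails for $\xi\le-1$. If $v_e=0$, then
$$\sigma B_v'=-v_\lambda(E-1)+\lambda v_\xi\big((E-1)\log E-1\big).$$
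Here $E$ is standard exponential. With $\gamma_0$ denoting Euler's constant, the two functions of $E$ have variances $1$ and $\pi^2/6+(1-\gamma_0)^2$, and covariance $1-\gamma_0$.

Let $V_W$ be the inverse of this two-parameter information, with zero row and column for $e$. It is continuous, and its shape entry is $6\xi^2/\pi^2$. We have $V\succeq V_W$ for all $\xi<0$, with equality for $\xi\le-1/2$. Upper semicontinuity now gives continuity at $\xi=-1/2$. ∎

The value $6\xi^2/\pi^2$ is the Weibull variance with known endpoint, in agreement with Smith (1985).

Lin, Kong and Azencott combine three-quantile estimators. On $k$ percentiles, the gradients of these estimators lie in the $(k-2)$-dimensional space of weights that annihilate location and scale. The $k-2$ consecutive triples give a triangular basis of that space. With these triples and weights of either sign, their optimal variance therefore tends to $V_{\xi\xi}$ as the percentiles become dense. This identifies $\tau^2_{opt}(\infty)$.

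The table compares the bound with the theoretical standard errors they report for $N=1000$.

| $\xi$ | $-3$ | $-2$ | $-1$ |
|---|---|---|---|
| Probability Weighted Moments | 0.185 | 0.090 | 0.040 |
| Multi-Quantile | 0.075 | 0.050 | 0.025 |
| Bound $\sqrt{6\xi^2/(\pi^2N)}$ | 0.074 | 0.049 | 0.025 |

## 7. Extension to Block Maxima and max-stable fields

### 7.1. Block maxima of dependent series

Let $(X_t)_{t\in\mathbb Z}$ be a real stationary parametric series. Fix a block size $m$ and put $Y_i=\max_{1\le j\le m}X_{ik+j}$, with $k=m$ for disjoint blocks or $k=1$ for sliding blocks. We use the exact law of $Y$, without a GEV approximation.

**Theorem 7.1.** Suppose that $X$ satisfies (A3) and almost surely has no ties. Suppose it can be realized on one probability space so that each map $\theta\mapsto X_t(\theta)$ is $C^1$ into $L^1$. If the law of $Y$ identifies $\theta$, then Theorems 4.3 and 5.1 apply to the observation of $Y$.

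If also (14) holds for $X$, or for complete data of which $X$ is a fixed function, then $\hat\theta_n$ is efficient at almost every point of $\Theta^\circ$.

*Proof.* Condition (A3) passes to $Y$, and so does (14). Take $\mathcal U=\mathcal U_0$. A basic function of $Y$ is a Lipschitz function $\Psi$ of finitely many $X_t$, and it is $C^1$ away from ties. By dominated convergence, its expectation has gradient $E[\sum_t\partial_t\Psi(X)\,\nabla_\theta X_t]$. This gradient is continuous, because $\partial_t\Psi(X(\theta))$ is bounded and continuous in probability. So (A2) holds. ∎

For example, the smoothness, mixing and Hellinger hypotheses hold for stochastic volatility returns $X_t=e^{H_t/2}\varepsilon_t$. Here $H$ is a stationary Gaussian AR(1) process with unknown parameters and $\varepsilon$ is independent standard Gaussian noise.

### 7.2. Brown–Resnick fields with unknown GEV margins

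Let $Z$ be the Brown–Resnick field on $\mathbb Z^r$ with unit Fréchet margins (Kabluchko, Schlather and de Haan, 2009). It is built from a centered Gaussian field $W$ with $\operatorname{Var}(W_{t+h}-W_t)=(|h|/\rho)^\nu$, where $\rho>0$ and $0<\nu<2$. We observe one realization of
$$Y_t=\mu+\sigma(Z_t^\xi-1)/\xi,\qquad t\in\Lambda_n.$$

**Theorem 7.2.** Let $\theta=(\xi,\mu,\sigma,\rho,\nu)$, with no restriction on $\xi$. At every $\theta$, we have $\sqrt N(\hat\theta_n-\theta)\Rightarrow\mathcal N(0,V(\theta))$. Conclusions (i)–(iii) hold on a dense $G_\delta$ set of parameters.

*Proof.* Let $\vartheta(h)=2\Phi(\tfrac12(|h|/\rho)^{\nu/2})$ be the extremal coefficient. The margins and $\vartheta$ determine $\theta$, so (A1) holds.

Dombry and Eyi-Minko (2012) bound the $\beta$-mixing coefficient between disjoint finite sets $A,B$ by a universal constant times $\sum_{t\in A,t'\in B}(2-\vartheta(t-t'))$. Here $2-\vartheta$ decreases faster than any power, locally uniformly in $\theta$. So (A3) holds.

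For (A2), take $\mathcal U=\mathcal U_0$. By (16), a basic moment can be differentiated in $(\xi,\mu,\sigma)$ under the expectation. These derivatives are continuous in $\theta$, because the law of $Z$ is weakly continuous and its fixed margins give uniform integrability.

For the other two parameters, use $u(Y)=u(\infty)-\int u'(y)1_{\{Y\le y\}}dy$. It expresses a basic moment through integrals, over compact sets, of joint distribution functions. On a finite set $A$ such a function equals $e^{-\ell_A(z)}$, where $z_t=-\log G_{(\xi,\mu,\sigma)}(y_t)$ and
$$\ell_A(z)=E\max_{t\in A}z_t\exp(W_t-\tfrac12\operatorname{Var}W_t).$$
Normalize $W$ to vanish at one site of $A$. Its other coordinates have a nonsingular covariance matrix, whose Cholesky factor is smooth in $(\rho,\nu)$. For $z\neq0$, the maximum is almost surely attained at a single site.

Thus $\ell_A$ has jointly continuous derivatives in $(\rho,\nu)$, bounded locally by $C|z|$. Since $\ell_A(z)\ge\max_tz_t$, the corresponding derivatives of $e^{-\ell_A}$ are bounded and continuous. This proves (A2).

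Finally, suppose $v$ is orthogonal to all gradients. Single-site moments show that its $(\xi,\mu,\sigma)$ components vanish. Two-site moments then give $\partial_v\vartheta(h)=0$ for all $h$, so $v=0$. Hence $\Theta^\circ=\Theta$, and Theorems 4.3 and 5.1 apply. ∎

On this dense set, no estimator improves on $\hat\theta_n$ in the sense of (8), even one that uses the full likelihood. We have not determined whether $V$ is continuous at every parameter of this model.

## APPENDIX (A): Proof of Lemma 2.1

For fixed $f,g$, (A3) gives $|\operatorname{Cov}_\theta(f,g\circ T^t)|\le C(1+|t|)^{-s}$ locally uniformly in $\theta$. Each covariance is continuous by (A2). This proves (a).

For $f$ as in (b), the same bound holds with $CL^c$ in place of $C$. Since $s>2r\ge r+1$, the series $\sum_t|t|(1+|t|)^{-s}$ converges. Expanding the variance of $\bar f$ gives $N\operatorname{Var}_\theta\bar f=\|f\|_\theta^2+O(L^{c+1}/n)$. This proves (b).

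For (c), it suffices to treat scalar $f$. Put $\zeta_t=f\circ T^t-m_{\theta_n}(f)$. We first show that
$$E\Big(\sum_{t\in\Lambda_p}\zeta_t\Big)^4\le Cp^{2r}.\tag{17}$$
For four sites, let $k$ be the largest gap between consecutive values of any coordinate. Splitting at this gap bounds the joint moment by $C(1+k)^{-s}$ plus products of two absolute covariances. Those products sum to $O(p^{2r})$. At most $Cp^r(1+k)^{3r}$ quadruples have largest gap at most $k$. Summing over dyadic $k\le 2p$ and using $s>2r$ gives (17).

Choose $2r/s<\beta<\beta'<1$. Fill the averaging region with cubes of side $p=\lfloor n^{\beta'}\rfloor$, separated by corridors of width $l=\lfloor n^\beta\rfloor$. The $o(N)$ remaining sites contribute variance $o(N)$.

Factor the characteristic function by cutting along one corridor at a time. A cut between sets $A$ and $B$ costs at most $C|A||B|l^{-s}$. Each pair of sites is separated at most once, so the total cost is $O(N^2l^{-s})\to0$.

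The cube sums may therefore be treated as independent. Each has variance $p^r(\|f\|_{\theta_0}^2+o(1))$. By (17), the Lyapunov sum is $O(p^r/N)\to0$. This proves (c). ∎

## APPENDIX (B): The exceptional set can have full measure

**Theorem B.1.** There is an i.i.d. model satisfying (A1)–(A3), with $\Theta^\circ=\Theta=(0,1)$ and densities between $1/2$ and $3/2$ on $(0,1)$, with the following properties. The variance $V(\theta)$ is positive for almost every $\theta$. Yet some estimator has error $o_P(N^{-1/2})$ uniformly in $\theta$. In particular, (8) fails almost everywhere.

*Proof.* For $j\ge0$, take smooth functions $\chi_j,\tilde\chi_j$ with disjoint compact supports in $(\frac1{j+2},\frac1{j+1})$. Choose them as translated and dilated copies of a fixed pair of nonzero functions that are bounded by $1$ and have integral zero.

For $j\ge1$, take a smooth staircase function $\rho_j$ with $|\rho_j(\theta)-\theta|\le2^{-j}/10$, whose derivative vanishes outside a set of measure $2^{-j}$. Define the densities
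$$p_\theta=1+\tfrac12\theta\chi_0+\tfrac12\sum_{j\ge1}\big[\cos(2^j\rho_j(\theta))\chi_j+\sin(2^j\rho_j(\theta))\tilde\chi_j\big].$$

Let $\mathcal U$ be the indicators of rational half-lines. Each $F_\theta(x)$ involves at most one index $j$, so (A2) holds. The term in $\chi_0$ gives (A1) and $\Theta^\circ=\Theta$.

By the Borel–Cantelli lemma, for almost every $\theta$ only finitely many $\rho_j'(\theta)$ are nonzero. Then $\dot m_\theta(u)=E_\theta[ug]$ for all $u\in\mathcal U$, with a bounded centered function $g$. The single-site reduction of Section 6.1 gives $V(\theta)\ge1/E_\theta g^2>0$.

On the other hand, $\int\chi_j^2$ and $\int\tilde\chi_j^2$ are of order $j^{-2}$. Apply Hoeffding's inequality to the empirical means of $\chi_j$ and $\tilde\chi_j$ for $j\le J=\lfloor N^{1/5}\rfloor$. Outside an event of probability $O(Je^{-cN^{1/5}})$, these means determine $\theta$ to within $1/5$, and each angle $2^j\theta$ modulo $2\pi$ to within $1/5$.

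If $2^{j-1}\theta$ is known to within $1/5$, the $j$th angle determines $2^j\theta$ to within $1/5$. By induction, $\theta$ is determined to within $2^{-J}$. ∎
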